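# Trend estimation at a zero of the evolutionary spectrum: the winding number decides the rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a trend is observed in locally stationary noise, the variance of a smoother is governed to first order by the evolutionary spectrum at frequency zero. We ask how well the trend can be estimated at a time where this quantity vanishes, and whether the spectrum still determines the answer. It does not. Two Gaussian error processes with the same evolutionary spectrum can have different minimax rates, and the difference is decided by the winding number of the transfer function around the zero. At a simple zero we find the pointwise minimax rate over every Hölder class. For one orientation it saturates at $T^{-3/2}$, with an explicit constant. For the other it approaches $T^{-3}$ as the smoothness grows. Analogous rates are obtained at zeros of any order with extreme winding number. If the transfer function is unknown and the smoothness exceeds $3/2$, the two rates become $T^{-3/2}$ and $T^{-3/2}/\log T$. A single estimator, tuned by local averages of squared wavelet coefficients, attains both, although the winding number itself cannot be estimated consistently.

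KEYWORDS: local stationarity, evolutionary spectrum, minimax estimation, non-invertible moving average, winding number, wave packet.

## 1 Introduction

For stationary errors, the accuracy with which a trend can be estimated is read off from the spectrum near frequency zero. Consider data of the form

$$X_{t,T}=\mu(t/T)+\varepsilon_{t,T},\qquad t=1,\dots,T. \tag{1}$$

If $\mu$ is constant and the spectral density behaves like $|\omega|^\gamma$ at the origin, then under regularity conditions the best linear unbiased estimator has variance of order $T^{-1-\gamma}$ (Vitale (1973), Adenstedt (1974)). An exponentially small variance requires a deterministic process; see the survey of Ginovyan (2026). For nonparametric $\mu$, the effect of the low frequencies was studied by Hall and Hart (1990) and Johnstone and Silverman (1997), and by Beran and Feng (2002), who include spectra vanishing at the origin.

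Von Sachs and MacGibbon (1997) carried this picture over to the locally stationary errors of Dahlhaus (1997), which have a transfer function $A(u,\omega)$ and an evolutionary spectrum $f=|A|^2$. Assuming $|A|$ to be bounded away from zero, they showed that the variance of an empirical wavelet coefficient has leading term $T^{-1}\int\psi_{jk}^2(u)f(u,0)\,du$, and that thresholding attains the white noise rates. Recent work on nonstationary errors, such as Neumann and Leucht (2025), obtains rates of that kind under weaker conditions. For centred Gaussian series with a smooth spectrum bounded away from zero, Butucea, Meister and Rohde (2024) proved asymptotic equivalence to a white noise experiment that involves $f$ alone.

Suppose now that $f(u_0,0)=0$ at some time $u_0$. How accurately can $\mu(u_0)$ be estimated, and is this still a property of $f$? Such zeros are stable: $A(u,0)$ is real, so a change of sign survives small perturbations. A time-varying moving average has one whenever a root passes through 1. The errors themselves need not be small there, which distinguishes the problem from regression with a vanishing noise level (Chichignoud and Lederer (2014)).

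The answer involves the winding number $\nu$ of $A$ around $(u_0,0)$. Passing from $A$ to $\overline A$ preserves $f$ and reverses $\nu$. At a simple zero, for trends of Hölder smoothness $m$, the minimax mean squared error has the following orders.

| | $m\le 3/2$ | $3/2<m\le2$ | $m>2$ | $A$ unknown, $m>3/2$ |
|---|---|---|---|---|
| $\nu=+1$ | $T^{-6m/(2m+3)}$ | $T^{-3/2}$ | $T^{-3/2}$ | $T^{-3/2}$ |
| $\nu=-1$ | $T^{-6m/(2m+3)}$ | $T^{-m}$ | $T^{-6(m-1)/(2m-1)}$ | $T^{-3/2}/\log T$ |

The fast rates rest on a known phenomenon. Trefethen and Chapman (2004) showed that banded matrices with slowly varying diagonals have localized approximate null vectors under a winding condition. These wave packets go back to Hörmander (1960) and Davies (1999), and our Lemma 2.3 is a variant with prescribed moments. To our knowledge their consequences for trend estimation have not been examined. The contributions here are the minimax rates, the lower bound for the opposite orientation, and the theory for unknown $A$.

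Section 2 introduces the model and treats known $A$. Section 3 works out a pair of moving averages, and Section 4 treats unknown $A$. Further comments follow in Section 5, and the remaining proofs are in the Appendix.

## 2 Minimax estimation with a known transfer function

### 2.1 The error model and the winding number

Let $e_s$ be i.i.d. $N(0,1)$, and put

$$\varepsilon_{t,T}=\sum_{k\in\mathbb Z}a_k(t/T)\,e_{t-k},\qquad A(u,\omega)=\sum_k a_k(u)e^{-ik\omega}. \tag{2}$$

The $a_k$ are real functions on $\mathbb R$, and throughout we assume

**(A1)** $\|A\|_n:=\sum_k(1+|k|)^n\max_{j\le n}\|a_k^{(j)}\|_\infty<\infty$ for every $n$.

**Definition 2.1** *$A$ has a zero of order $d\ge1$ at $u_0\in(0,1)$ if*

$$A(u_0+x,\omega)=P(x,i\omega)+O\big((|x|+|\omega|)^{d+1}\big),\qquad P(x,z)=\sum_{j=0}^dp_jx^{d-j}z^j,$$

*where $P(x,i\omega)\ne0$ for real $(x,\omega)\neq(0,0)$. Its winding number $\nu$ is that of $A$ along a small anticlockwise circle around $(u_0,0)$ in the $(u,\omega)$-plane.*

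The $p_j$ are real and $p_0p_d\neq0$. Factorizing $P$ shows that $\nu$ is the number of roots of $P(1,z)$ in the left half-plane minus the number in the right half-plane. For a *simple* zero, $d=1$, we write $P=ax+bz$, so that $\nu=\operatorname{sgn}(ab)$.

We also put $\alpha_j(u)=\sum_k(-k)^ja_k(u)/j!$. Then

$$\alpha_j(u_0+x)=p_jx^{d-j}+O(|x|^{d-j+1}),\qquad 0\le j\le d. \tag{3}$$

For $m>0$ let $\|\mu\|_{(m)}$ be the Hölder norm on $[0,1]$. This is the sum of the sup norms of the derivatives of order $j<m$ and the $(m-j)$-Hölder seminorm of the highest of them. With $\mathcal F=\{\mu:\|\mu\|_{(m)}\le Q\}$, the object of study is

$$R_T(v)=\inf_{\hat\mu}\sup_{\mu\in\mathcal F}E(\hat\mu-\mu(v))^2 .$$

We write $\eta=T^{-1/2}$. The letters $c,C$ denote positive constants, $N$ is an arbitrarily large fixed integer, and all bounds are for large $T$.

### 2.2 Asymptotic properties of linear statistics

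Define

$$\mathcal Ag(u)=\sum_ka_k(u)g(u-k/T),\qquad \mathcal A^*w(u)=\sum_k(a_kw)(u+k/T).$$

Replacing $e_s$ by $e_s+g(s/T)$ adds the trend $\mathcal Ag$ to the data. Dually,

$$\sum_{t\in\mathbb Z} w(t/T)\varepsilon_{t,T}=\sum_s\mathcal A^*w(s/T)e_s.$$

For $K$ in the Schwartz space $\mathcal S$ let $K_{v,h}(u)=K((u-v)/h)$ and $\mathcal A_{v,h}K(x)=(\mathcal AK_{v,h})(v+hx)$, and define $\mathcal A^*_{v,h}$ likewise. We write $O_{\mathcal S}(\rho)$ for a function all of whose Schwartz seminorms are $O(\rho)$.

**Lemma 2.2** *Let $A$ have a zero of order $d$ at $u_0$. The following holds uniformly for $K$ in a bounded subset of $\mathcal S$, $v\in[0,1]$ and $1/T\le h\le1$, with $\ell=Th$.*

*(i) For every $n$,*

$$\mathcal A_{v,h}K=\sum_{j<n}\ell^{-j}\alpha_j(v+hx)K^{(j)}+O_{\mathcal S}(\ell^{-n}),$$

$$\mathcal A^*_{v,h}K=\sum_{j<n}(-\ell)^{-j}\partial_x^j\{\alpha_j(v+hx)K\}+O_{\mathcal S}(\ell^{-n}).$$

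*(ii) Both functions are $O_{\mathcal S}\big((|v-u_0|+h+\ell^{-1})^d\big)$.*

*(iii) There are differential operators $L_n$ with polynomial coefficients, with $L_0=\sum_jp_jx^{d-j}\partial_x^j$, such that*

$$\mathcal A_{u_0,\eta}K=\sum_{n<N}\eta^{d+n}L_nK+O_{\mathcal S}(\eta^{d+N}).$$

*The same holds for $\mathcal A^*_{u_0,\eta}$ with the formal adjoints $L_n^*$.*

By Poisson summation, $\ell^{-1}\sum_{t\in\mathbb Z}K_{v,h}(t/T)=\int K+O(\ell^{-N})$, which we use without further mention. In particular,

$$\operatorname{var}\Big\{\ell^{-1}\sum_{t\in\mathbb Z}K_{v,h}(t/T)\varepsilon_{t,T}\Big\}=\ell^{-1}\|\mathcal A^*_{v,h}K\|_2^2+O(\ell^{-N}). \tag{4}$$

When $h=\eta$ and $v$ stays away from 0 and 1, the terms with $t\notin\{1,\dots,T\}$ contribute only $O(T^{-N})$.

At a simple zero, with $v=u_0$ and $h=\eta$, the variance (4) multiplied by $T^{3/2}$ tends to

$$\|axK-bK'\|_2^2=a^2\|xK\|_2^2+b^2\|K'\|_2^2+ab\|K\|_2^2. \tag{5}$$

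The first two terms are those suggested by $f\approx a^2(u-u_0)^2+b^2\omega^2$. By Heisenberg's inequality their sum is at least $|ab|\|K\|_2^2$, with equality for a suitable Gaussian. The sign of the third term is invisible in $f$, and when it is negative the three terms can cancel. The next lemma continues this cancellation to all orders.

**Lemma 2.3** *Fix $N$ and real numbers $\xi_0,\dots,\xi_{d-1}$. If $\nu=d$, there are real functions $\Phi=\Phi_0+O_{\mathcal S}(\eta)$, with $\Phi_0\in\mathcal S$ independent of $T$, such that*

$$L_0\Phi_0=0,\qquad \int x^j\Phi=\xi_j\quad(0\le j<d),\qquad \mathcal A_{u_0,\eta}\Phi=O_{\mathcal S}(\eta^N).$$

*If $\nu=-d$, the same holds with $L_0^*$ and $\mathcal A^*_{u_0,\eta}$.*

### 2.3 The estimators

For $0\le j<m$ choose $K^j\in C_c^\infty(-1,1)$ with $\int x^iK^j=\delta_{ij}$ for $0\le i<m$, and let

$$\hat\mu_j(v,h)=\ell^{-1}h^{-j}\sum_tK^j_{v,h}(t/T)X_{t,T}.$$

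If $[v-h,v+h]\subset(0,1)$, then Taylor's formula, (4) and Lemma 2.2(ii) give, uniformly over $\mathcal F$,

$$E\Big(\hat\mu_j(v,h)-\frac{\mu^{(j)}(v)}{j!}\Big)^2\le Ch^{-2j}\big\{h^{2m}+\ell^{-1}(|v-u_0|+h+\ell^{-1})^{2d}\big\}. \tag{6}$$

For $m>d+1/2$ put $h_*=T^{-1/(2m-2d+1)}$, so that $h_*\ge\eta$. If moreover $\nu=-d$, take $\Phi$ from Lemma 2.3 with moments $(1,0,\dots,0)$ and $N\ge4d+2$. Set

$$w_t=\eta\,\Phi_{u_0,\eta}(t/T),\qquad M_j=\sum_{t\in\mathbb Z}w_t(t/T-u_0)^j,$$

$$\hat\mu^\circ=\sum_{t=1}^Tw_tX_{t,T}-\sum_{1\le j<m}M_j\,\hat\mu_j(u_0,h_*). \tag{7}$$

The first sum is an almost noiseless local average whose width is dictated by the noise. The second corrects its bias from a wider window.

### 2.4 The minimax risk

Define the continuous increasing function

$$r(m)=\begin{cases}\dfrac{2m(2d+1)}{2m+2d+1},& m\le d+\frac12,\\[2mm] m,& d+\frac12\le m\le 2d,\\[1mm] \dfrac{(2d+1)(2m-2d)}{2m-2d+1},& m\ge2d.\end{cases}$$

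**Theorem 2.4** *Let $A$ have a zero of order $d$ and winding number $\nu$ at $u_0$.*

*(i) For every $\nu$ and every $m>0$,*

$$cT^{-r(m)}\le R_T(u_0)\le CT^{-r(m\wedge(d+1/2))}.$$

*(ii) If $\nu=-d$ and $m>d+1/2$, then $R_T(u_0)\asymp T^{-r(m)}$, and $\hat\mu^\circ$ attains this rate.*

*(iii) If $\nu=d$ and $m>d+1/2$, then $R_T(u_0)\asymp T^{-d-1/2}$. For $d=1$,*

$$\lim_{T\to\infty}T^{3/2}R_T(u_0)=2\pi^{-3/2}|a|^{3/2}|b|^{1/2}.$$

Thus, if $|\nu|=d$, the two bounds in (i) are attained by $A$ and $\overline A$, which have the same evolutionary spectrum. This covers every simple zero. Nothing is assumed about other zeros of $A$.

The lower bounds use one-dimensional subfamilies, in the manner of Donoho and Liu (1991). Let $\|g\|_T^2=\sum_{s\in\mathbb Z}g(s/T)^2$. Under the trend $\vartheta\mathcal Ag$, the data are a function of $(e_s+\vartheta g(s/T))_s$, for which a $N(\vartheta,\|g\|_T^{-2})$ statistic is sufficient. By the van Trees inequality (Gill and Levit (1995)), the minimax risk for $\vartheta\in[-\vartheta_0,\vartheta_0]$ is at least $(\|g\|_T^2+\pi^2/\vartheta_0^2)^{-1}$. Hence

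$$R_T(v)\ \ge\ \frac{(\mathcal Ag)(v)^2}{\|g\|_T^2+\pi^2Q^{-2}\|\mathcal Ag\|_{(m)}^2}. \tag{8}$$

A bump function $g$ suffices for (i). For (iii) we need a $g$ that varies on the scale $\eta$ while $\mathcal Ag$ is smooth on the scale 1. The Hilbert transform of the wave packet of Lemma 2.3 has this property.

The next result describes a neighbourhood of a simple zero.

**Corollary 2.5** *Let $d=1$ and $m>3/2$. Uniformly for $v$ in a fixed small neighbourhood of $u_0$, with $D=|v-u_0|$,*

$$R_T(v)\asymp R_T(u_0)+\frac{D^2}{Th_D},\qquad h_D=\max\{h_*,(D^2/T)^{1/(2m+1)}\}.$$

The risks under $A$ and $\overline A$ therefore differ in order whenever $D=o(T^{-1/4-1/(4m-2)})$.

## 3 An example: two moving averages with the same spectrum

Let $\theta$ be smooth, with $\theta>0$ and $\theta'>0$ on $[0,1]$ and $\theta(u_0)=1$. Write $\theta_t=\theta(t/T)$ and consider

$$\varepsilon_{t,T}=e_t-\theta_te_{t-1},\qquad \bar\varepsilon_{t,T}=e_t-\theta_te_{t+1}. \tag{9}$$

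The second process also becomes causal when the innovations are relabelled. The winding numbers are $-1$ and $+1$, respectively. The two processes have the same spectrum $|1-\theta(u)e^{i\omega}|^2$ and the same variances, and their lag-one covariances differ by $O(1/T)$.

**Proposition 3.1** *Let $\mu$ be constant. With errors $\varepsilon$, the best linear unbiased estimator of $\mu$ has variance $O(e^{-cT})$. With errors $\bar\varepsilon$, both its variance and the minimax risk over $|\mu|\le Q$ are asymptotic to*

$$2\pi^{-3/2}\theta'(u_0)^{3/2}\,T^{-3/2}.$$

The first claim is elementary. Take weights $w_t\propto(\theta_1\cdots\theta_t)^{-1}$ with sum one. Then

$$\sum_{t=1}^Tw_t\varepsilon_{t,T}=w_Te_T-\theta_1w_1e_0. \tag{10}$$

Since $\log\theta(u)/(u-u_0)$ lies between two positive constants,

$$c\eta\, e^{-C(t-Tu_0)^2/T}\le w_t\le C\eta\, e^{-c(t-Tu_0)^2/T}. \tag{11}$$

So the variance of (10) is exponentially small. The second claim is proved in the Appendix.

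## 4 Minimax estimation with an unknown transfer function

### 4.1 A data-driven estimator

Fix $\kappa>0$ and constants $B_1,B_2,\dots$. For $\nu=\pm1$, let $\mathcal N_\nu$ be the class of transfer functions satisfying

**(A2)** $\|A\|_n\le B_n$ for all $n\ge1$; $A$ has a simple zero of winding number $\nu$ at some $u_0\in[1/4,3/4]$; $|b|\ge\kappa$; and $|A(u,0)|\ge\kappa|u-u_0|$ on $[0,1]$.

The cancellation in (5) requires the location $u_0$ to within $o(T^{-1/2})$. The local variances of the wavelet coefficients at one level give it only to order $T^{-1/2}$. However, a number of levels of order $\log T$ carry nearly independent information, and we average over them.

Let $\psi\in C_c^\infty(-1,1)$ satisfy $\int\psi=\int x\psi=0$ and $\|\psi\|_2=1$. Let $\Lambda$ be the set of powers of 2 in $[T^{1/3},T^{2/5}]$, with smallest element $\ell_0$ and largest element $\ell_1$. For $\ell\in\Lambda$ put

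$$\beta_{\ell,t}=\ell^{1/2}\sum_s\psi\Big(\frac{s-t}{\ell}\Big)X_{s,T},\qquad V_\ell(z)=\operatorname{average}\{\beta_{\ell,t}^2:|t/T-z|\le1/\ell\}.$$

Let $z$ minimize $V_{\ell_1}$ over the grid $\ell_1^{-1}\mathbb Z\cap[1/4,3/4]$, and write $V_\ell^\pm=V_\ell(z\pm1/\ell)$. Define in turn

$$\hat a^2=\frac{V^+_{\ell_0}+V^-_{\ell_0}}2-V_{\ell_0}(z),\qquad \hat b^2=\frac{V_{\ell_0}(z)-\hat a^2/3}{\|\psi'\|_2^2},\qquad \hat u=z-\frac1{4\hat a^2|\Lambda|}\sum_{\ell\in\Lambda}\frac{V_\ell^+-V_\ell^-}{\ell}.$$

As they are computed, the first two are projected onto $[\kappa^2,B_1^2]$ and the third onto $[1/4,3/4]$. With $\hat\sigma=(\hat b^2/\hat a^2)^{1/4}$ and $\phi_\varsigma$ the $N(0,\varsigma^2)$ density, set

$$Y=\eta\sum_{t=1}^T\phi_{\hat\sigma}\Big(\frac{t/T-\hat u}{\eta}\Big)X_{t,T},\qquad \tilde\mu(v)=Y+(v-\hat u)\,\hat\mu_1(v,\eta\log T). \tag{12}$$

Here $\hat\mu_1$ uses the kernel for $m=2$, and $\tilde\mu(v)$ is finally projected onto $[-Q,Q]$. The estimator does not depend on $A$, $\nu$ or $m$.

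### 4.2 Upper and lower bounds

Let $\rho_{1}(T)=T^{-3/2}$ and $\rho_{-1}(T)=T^{-3/2}/\log T$.

**Theorem 4.1** *Let $m>3/2$ and $\nu=\pm1$.*

*(i) The estimator (12) satisfies*

$$\sup_{A\in\mathcal N_\nu}\ \sup_{\mu\in\mathcal F}\ \sup_{|v-u_0|\le\eta}E(\tilde\mu(v)-\mu(v))^2\le C\rho_\nu(T).$$

*(ii) Suppose that $\mu$ is a constant in $[-Q,Q]$, and that the errors are the process in (9) of winding number $\nu$, with $\theta(u)=1+u-u_0$ and $|u_0-1/2|\le\eta$. Then the maximal risk over $(\mu,u_0)$ of any estimator of $\mu$ is at least $c\rho_\nu(T)$.*

If $\kappa\le1$ and the $B_n$ are large enough, the family in (ii) lies in $\mathcal N_\nu$. Taking $v=1/2$ then shows that (i) is the minimax rate. Ignorance of the single number $u_0$ thus reduces the exponential gain of Proposition 3.1 to a factor $\log T$. Ignorance of the rest of $A$ costs nothing more in order.

The gain is achieved without learning whether it is available.

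**Proposition 4.2** *Let $\theta(u)=u+1/2$ and let $\mu\in[-Q,Q]$ be an unknown constant. No test between the two models in (9) has both error probabilities tending to zero uniformly in $\mu$.*

## 5 Some further comments

### 5.1 Perturbations of the error model

The upper bounds of Sections 2 and 3 use only second moments, so they hold for any orthonormal innovations.

One may also replace $a_k(t/T)$ in (2) by coefficients $a_{t,T,k}$ with $\sum_k\sup_t|a_{t,T,k}-a_k(t/T)|\le C/T$, as in Dahlhaus and Polonik (2009). This changes the standard deviation of $\sum w_t\varepsilon_{t,T}$ by at most $CT^{-1}(\sum w_t^2)^{1/2}$. For $d=1$ the bound (6) is unaffected, and for $\nu=-1$ the estimator (7) has risk $O(T^{-r(m)}+T^{-5/2})$. The improvement on $T^{-3/2}$ therefore survives such perturbations.

### 5.2 Conclusion

At a zero of order $d$, the evolutionary spectrum determines the pointwise minimax rate for smoothness up to $d+1/2$, and in general no further. For simple zeros we have found the rate at every smoothness when $A$ is known, and for $m>3/2$ when it is not. For the intermediate winding numbers $|\nu|<d$, which occur only when $d\ge2$, we have only the bounds of Theorem 2.4(i), and these differ when $m>d+1/2$. Our nonparametric results are local, and we claim no improvement of the integrated risk.

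## 6 Appendix

### Proof of Lemma 2.2

We have

$$\mathcal A_{v,h}K(x)=\sum_ka_k(v+hx)K(x-k/\ell),\qquad \mathcal A^*_{v,h}K(x)=\sum_k\{a_k(v+h\,\cdot)K\}(x+k/\ell).$$

Expand in the shift $k/\ell$ by Taylor's formula with integral remainder. A translation by at most $|k|$ costs at most a fixed power of $1+|k|$ in each Schwartz seminorm, so (A1) makes the remainders summable. This gives (i).

By (3), for $j\le d$, multiplication by $\alpha_j(v+hx)$ turns $O_{\mathcal S}(1)$ into $O_{\mathcal S}((|v-u_0|+h)^{d-j})$. Hence (ii) follows from (i) with $n=d$.

For (iii), note that $\ell^{-1}=\eta$, expand each $\alpha_j(u_0+\eta x)$ in powers of $\eta x$, and use (3). ∎

### Proof of Lemma 2.3

Let $\nu=d$ and $F\in\mathcal S$. The equation $L_0\Psi=F$ has order $d$ and constant leading coefficient, so its solutions on $\mathbb R$ form an affine space of dimension $d$. We show that they all lie in $\mathcal S$.

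On either half-line $\pm x\ge1$, put $s=x^2/2$ and $y_j=x^{-j}\Psi^{(j)}$. Then

$$\frac{dy_j}{ds}=y_{j+1}-\frac j{2s}y_j,\qquad \sum_{j=0}^dp_jy_j=x^{-d}F.$$

Thus $y=(y_0,\dots,y_{d-1})$ solves $dy/ds=(J+O(1/s))y+\tilde F$, where $\tilde F$ decreases rapidly and $J$ is the companion matrix of $P(1,z)$. All eigenvalues of $J$ have negative real part. In a suitable Euclidean norm, therefore, $d\|y\|/ds\le-c\|y\|+\|\tilde F\|$ for large $s$. So $y$ decreases rapidly, and differentiating the equation shows that $\Psi\in\mathcal S$.

If $L_0\Psi=0$, the Fourier transform of $\Psi$ solves a linear equation of order $d$ with polynomial coefficients and constant nonzero leading coefficient $i^dp_0$. If the first $d$ moments of $\Psi$ vanish, this solution has zero Cauchy data at the origin, so $\Psi=0$. Hence $L_0\Psi=F$ has exactly one solution with any prescribed first $d$ moments.

Let $\Phi_0$ solve $L_0\Phi_0=0$ with moments $\xi_j$. For $n\ge1$ let $\Phi_n$ solve $L_0\Phi_n=-\sum_{i=1}^nL_i\Phi_{n-i}$ with vanishing first $d$ moments. By Lemma 2.2(iii), $\Phi=\sum_{n<N}\eta^n\Phi_n$ has the required properties.

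For $\nu=-d$, Leibniz's rule gives

$$x^{-d}L_0^*\Psi=\sum_j(-1)^jp_jy_j+O(\|y\|/s).$$

Now $J$ is the companion matrix of $P(1,-z)$, whose roots again have negative real part. The rest is unchanged. ∎

### Proof of Theorem 2.4

**(i)** Let $h_0=T^{-(2d+1)/(2m+2d+1)}$. The upper bound is (6) with $j=0$, using $h=h_0\le\eta$ if $m\le d+1/2$ and $h=\eta$ otherwise.

For the lower bound take $g=K_{u_0,h}$ with $K^{(d)}(0)=1$. By Lemma 2.2 and (3),

$$\mathcal Ag(u_0)=p_d\ell^{-d}+O(\ell^{-d-1}),\qquad \|g\|_T^2\le C\ell,\qquad \|\mathcal Ag\|_{(m)}\le C(h+\ell^{-1})^dh^{-m}.$$

If $\ell\to\infty$, then (8) gives

$$R_T(u_0)\ge\frac{c\,\ell^{-2d}}{\ell+(h+\ell^{-1})^{2d}h^{-2m}}.$$

In the three ranges of $m$, the choices $h=h_0$, $\eta$ and $h_*$ respectively give $cT^{-r(m)}$.

**(ii)** We have $\sum_t|w_t||t/T-u_0|^q=O(\eta^q)$ for every $q\ge0$. Also $M_0-1,M_1,\dots,M_{d-1}$ are $O(T^{-N})$. We first show that

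$$M:=\max_{1\le j<2d}|M_j|=O(T^{-d}). \tag{13}$$

For $0\le n<d$ let $g_n(u)=(u-u_0)^n$. Transferring $\mathcal A$ to the weights and using Lemma 2.3 gives

$$\sum_tw_t\,\mathcal Ag_n(t/T)=O(\eta^N).$$

On the other hand, $\mathcal Ag_n=\sum_{j\le n}T^{-j}\alpha_jg_n^{(j)}$ exactly, and each $\alpha_j$ in this sum vanishes at $u_0$. Expand each term about $u_0$ with remainder $O(|u-u_0|^{2d})$. The term $j=0$ starts with $p_0(u-u_0)^{d+n}$, so

$$|M_{d+n}|\le C\Big(\sum_{d+n<i<2d}|M_i|+M/T+T^{-d}\Big).$$

Downward induction on $n$ gives $M\le C(M/T+T^{-d})$, which proves (13).

By (4), the first sum in (7) has variance $O(T^{-N})$. Its mean is

$$\mu(u_0)+\sum_{1\le j<m}M_j\frac{\mu^{(j)}(u_0)}{j!}+O(\eta^m+T^{-N}).$$

By (6), $\hat\mu_j(u_0,h_*)$ has root mean squared error $O(h_*^{m-j})$. So the root mean squared error of $\hat\mu^\circ$ is at most

$$C\Big(\eta^N+\eta^m+\sum_{1\le j<m}|M_j|h_*^{m-j}\Big).$$

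If $m\le2d$, this is $O(\eta^m)$ by (13). If $m>2d$, use (13) for $j<2d$ and $|M_j|\le C\eta^j$ for $j\ge2d$. Since $\eta\le h_*$, the bound is then $O(T^{-d}h_*^{m-2d})=O(T^{-r(m)/2})$.

**(iii)** Take $\Phi$ from Lemma 2.3 with moments $(0,\dots,0,1)$ and $N>d+m$. Let $\varphi=\eta^{-d}\Phi_{u_0,\eta}$, so that

$$\int(y-u_0)^j\varphi(y)\,dy=\delta_{j,d-1}\quad(j<d),\qquad \int|y-u_0|^d|\varphi(y)|\,dy=O(\eta). \tag{14}$$

Put $g=H\varphi$, where $H\varphi(u)=\mathrm{p.v.}\int\varphi(y)(u-y)^{-1}dy$. The operator $H$ commutes with translations, positive dilations and derivatives. It multiplies $L_2$ norms by $\pi$, and it maps $\mathcal S$ continuously into the functions with all derivatives bounded.

Commuting $H$ with multiplication by each $a_k$ gives

$$\mathcal Ag(u)=H\mathcal A\varphi(u)+\int J_T(u,y)\varphi(y)\,dy,$$

$$J_T(u,y)=\sum_k\int_0^1a_k'\big(\gamma u+(1-\gamma)(y+k/T)\big)\,d\gamma .$$

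The first term has Hölder norm $O(\eta^{N-d-m})=o(1)$. All derivatives of $J_T$ are bounded uniformly in $T$. By (14), the second term therefore equals $\partial_y^{d-1}J_T(u,u_0)/(d-1)!$, up to an error which is $O(\eta)$ together with each of its $u$-derivatives. It follows that

$$\|\mathcal Ag\|_{(m)}=O(1),\qquad \mathcal Ag(u_0)\to\alpha_0^{(d)}(u_0)/d!=p_0. \tag{15}$$

The total variation of $(H\Phi)^2$ is at most $2\pi^2\|\Phi\|_2\|\Phi'\|_2$. Comparing the sum with an integral gives $\|g\|_T^2\sim\pi^2\|\Phi_0\|_2^2\,T^{d+1/2}$. Now (8) yields

$$\liminf T^{d+1/2}R_T(u_0)\ge\frac{p_0^2}{\pi^2\|\Phi_0\|_2^2}. \tag{16}$$

Together with (i), this proves the rate.

Let $d=1$. Then $\Phi_0$ is the $N(0,b/a)$ density, and the right side of (16) equals $2\pi^{-3/2}|a|^{3/2}|b|^{1/2}$. It also equals $\|G\|_2^{-2}$, where $G=H\Phi_0/a$. The function $G$ is odd, and $L_0G=1$ because $xH\Phi_0=H(x\Phi_0)+1$.

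The functions $L_0^*K$, with $K\in C_c^\infty$ even, are dense among the odd functions in $L_2$. Indeed, an odd function orthogonal to all of them is, by parity, a weak solution of $L_0\Psi=0$. It is then a multiple of the even function $\Phi_0$, and so is zero.

Choose even $K_n$ with $L_0^*K_n\to G$. Then $\int K_n=\langle G,L_0^*K_n\rangle\to\|G\|_2^2$. After normalizing, we obtain even kernels $K$ with $\int K=1$ and $\|L_0^*K\|_2^2$ arbitrarily close to $\|G\|_2^{-2}$. With bandwidth $\eta$, such a kernel has bias $O(\eta^{m\wedge2})=o(T^{-3/4})$ and variance $T^{-3/2}(\|L_0^*K\|_2^2+o(1))$. This matches (16). ∎

### Proof of Corollary 2.5

Write $S=D^2/(Th_D)$. We have $h_D\ge\eta$ and $(D+h_D)^2h_D^{-2m}\le CTh_D$. Take $g=K_{v,h_D}$ with $K=1$ near 0. By Lemma 2.2(i), $\mathcal Ag(v)=\alpha_0(v)+O(T^{-N})$, so (8) gives

$$R_T(v)\ge cS-O(T^{-N}).$$

If $D\ge h_*$, then $S=h_D^{2m}\ge T^{-3/2}\ge cR_T(u_0)$, and (6) gives $R_T(v)\le CS$.

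If $D\le h_*$, then $\sum_{1\le j<m}(v-u_0)^j\hat\mu_j(u_0,h_*)$ estimates $\mu(v)-\mu(u_0)$ with mean squared error $O(D^2h_*^{2m-2})=O(S)$. So each of $R_T(v)$ and $R_T(u_0)$ is at most twice the other plus $CS$. Since $R_T(u_0)\ge cT^{-3}$, the claim follows. ∎

### Proof of Proposition 3.1

For $\bar\varepsilon$ we have $a=-\theta'(u_0)$ and $b=-1$. The kernels at the end of the proof of Theorem 2.4, with weights normalized to sum to one, give the upper bound.

For the lower bound take $g$ as in (15), with $m=2$. The differences $r_t=\mathcal Ag(u_0)-\mathcal Ag(t/T)$ satisfy $|r_t|\le C_0|\theta_t-1|$. Solve $y_t-\theta_ty_{t+1}=r_t$ for $1\le t\le T$, starting from $y_{t_0}=0$ at $t_0=\lceil Tu_0\rceil$. Then

$$|y_{t+1}|\le\frac{|y_t|+C_0(\theta_t-1)}{\theta_t}\quad(t\ge t_0),\qquad |y_t|\le\theta_t|y_{t+1}|+C_0(1-\theta_t)\quad(t<t_0).$$

By induction, $|y_t|\le C_0$ for all $t$. The shift $g(s/T)+y_s$ of the innovations therefore has squared norm at most $\|g\|_T^2(1+o(1))$, and it adds the constant $\mathcal Ag(u_0)$ to every observation. The argument for (8) gives (16) for constant trends. This also bounds from below the variance of any linear unbiased estimator, whose risk does not depend on $\mu$. ∎

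### Proof of Theorem 4.1(i)

We may assume $m\le2$. The constants in Lemma 2.2 are uniform under (A2). We write $O_q(\rho)$ for a random variable whose $L_q$ norm is $O(\rho)$ for every finite $q$. A centred Gaussian quadratic form is $O_q$ of its standard deviation (Janson (1997), Chapter 5).

*Step 1: the local variances.* Let $\delta_\ell=\ell\eta$, so that $\ell^{-1}\le\delta_\ell^2\le T^{-1/5}$. Let $\beta^0$ and $V^0$ denote the statistics computed from the errors alone. By Lemma 2.2(i) with $n=2$ and $u=t/T$,

$$\beta^0_{\ell,t}=\ell^{-1/2}\sum_sG_{\ell,t}\Big(\frac{s-t}\ell\Big)e_s,\qquad G_{\ell,t}=\ell\alpha_0(u)\psi-\alpha_1(u)\psi'+O_{\mathcal S}(\delta_\ell^2).$$

For nonrandom $z\in[1/8,7/8]$ put $y=\ell(z-u_0)$. Since $\int\psi\psi'=0$, (A2) gives $EV^0_\ell(z)\asymp1+y^2$. For bounded $y$, (3) gives the more precise form

$$EV_\ell^0(z)=a^2(y^2+1/3)+b^2\|\psi'\|_2^2+O(\delta_\ell^2). \tag{17}$$

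Let $\ell\le\ell'$ and $y'=\ell'(z'-u_0)$. For $t$ and $t'$ in the respective windows, the decay of the $G$'s gives

$$|\operatorname{cov}(\beta^0_{\ell,t},\beta^0_{\ell',t'})|\le C(1+|y|)(1+|y'|)(\ell/\ell')^{1/2}(1+|t-t'|/\ell')^{-2}.$$

The covariance of the squares is twice the squared covariance, and the first window contains of order $T/\ell$ points. Averaging therefore gives

$$|\operatorname{cov}(V^0_\ell(z),V^0_{\ell'}(z'))|\le C(1+y^2)(1+y'^2)\,\ell^2/T. \tag{18}$$

Finally, the vanishing moments of $\psi$ give $E\beta_{\ell,t}=O(\ell^{3/2}(\ell/T)^{3/2})=O(\delta_\ell^3)$. Hence

$$V_\ell(z)-V_\ell^0(z)=O_q\big((1+|y|)\delta_\ell^3\big). \tag{19}$$

*Step 2: the pilot.* By Step 1, $V_{\ell_1}(z)/EV^0_{\ell_1}(z)=1+O_q(T^{-1/10})$. With probability $1-O(T^{-2})$ this ratio lies in $[1/2,3/2]$ at all grid points, and then the minimizer satisfies $|z-u_0|\le C_1/\ell_1$.

Only boundedly many grid points satisfy this inequality, and the loss is at most $4Q^2$. So it suffices to bound the risk with $z$ fixed at any one of these points, and then to sum. This is Le Cam's discretization device. From now on $z$ is fixed, and all the relevant values of $y$ are bounded.

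*Step 3: the parameters.* At level $\ell_0$ we have $\delta_{\ell_0}=O(T^{-1/6})$ and $\ell_0^2(z-u_0)^2=O(T^{-2/15})$. With $\sigma=|b/a|^{1/2}$, equations (17)–(19) give

$$\hat a^2-a^2=O_q(T^{-1/6}),\qquad \hat\sigma-\sigma=O_q(T^{-2/15}).$$

Computed from the errors alone, the contrast $(V_\ell^+-V_\ell^-)/\ell$ has mean $4a^2(z-u_0)+O(T^{-3/5})$ by (17). The trend changes it by $O_q(T^{-3/5})$, by (19). By (18), the covariance of the contrasts at levels $\ell\le\ell'$ is $O(T^{-1}\ell/\ell')$. As the levels are dyadic, their average has variance $O(1/(T\log T))$. Thus

$$\hat u-u_0=(z-u_0)(1-a^2/\hat a^2)+O_q\big((T\log T)^{-1/2}\big).$$

The first term is $O_q(T^{-17/30})$. Hence $\hat x:=(\hat u-u_0)/\eta=O_q((\log T)^{-1/2})$.

*Step 4: substitution.* The noise in $Y$ is $T^{-3/4}Z(\hat x,\hat\sigma)$, where

$$Z(x,\varsigma)=T^{3/4}\eta\sum_{t=1}^T\phi_\varsigma\Big(\frac{t/T-u_0}\eta-x\Big)\varepsilon_{t,T}.$$

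Here $u_0+\eta x\in[1/4,3/4]$, and $\varsigma$ ranges over a fixed compact interval in $(0,\infty)$. By (4) and Lemma 2.2(ii), each partial derivative of $Z$ is Gaussian with standard deviation $O(1+|x|)$.

Apply Sobolev's inequality on strips of width about one in $x$, and sum the fourth moments over the strips. This shows that $\Xi=\sup_{x,\varsigma}(1+|x|)^{-2}|\nabla Z|$ has a bounded fourth moment. Therefore

$$|Z(\hat x,\hat\sigma)-Z(0,\sigma)|\le\Xi\,(1+|\hat x|)^2(|\hat x|+|\hat\sigma-\sigma|)$$

has second moment $O(1/\log T)$. Moreover $EZ(0,\sigma)^2=O(1)$. If $\nu=-1$, then $L_0^*\phi_\sigma=0$, and Lemma 2.2(iii) improves this to $O(1/T)$. So the noise in $Y$ has second moment $O(\rho_\nu(T))$.

The trend contributes $\mu(\hat u)+O(\eta^m)$ to $Y$, uniformly in $\hat u$ and $\hat\sigma$. The remaining error of (12) is thus

$$(v-\hat u)\{\hat\mu_1(v,\eta\log T)-\mu'(v)\}+O(\eta^m+|v-\hat u|^m).$$

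We have $v-\hat u=O_q(\eta)$. By (6), the Gaussian variable in braces is $O_q(T^{-1/4}(\log T)^{-1/2})$. Since $m>3/2$, the display has second moment $O(T^{-3/2}/\log T)$. ∎

### Proof of Theorem 4.1(ii)

For $\nu=1$ use Proposition 3.1. For $\nu=-1$ we compare $u_0=1/2$ with $u_0=1/2+\tau$, where $\tau=c_1(T\log T)^{-1/2}$ and $c_1$ is small. In both models we give $\mu$ the prior $N(0,T^{-3/2})$.

Let $U_\tau$ be the $T\times(T+1)$ matrix taking innovations to errors, and let $\Sigma_\tau=U_\tau U_\tau^\top$. The marginal law $P_\tau$ of the data is centred Gaussian with covariance

$$\Gamma_\tau=\Sigma_\tau+T^{-3/2}\mathbf 1\mathbf 1^\top.$$

Let $w^\tau$ be the weights of (10). By (10) and (11), $\|U_\tau^\top w^\tau\|=O(e^{-cT})$ and $\|w^\tau\|^2\asymp\eta$. The subscript or superscript 0 refers to the first model. Below, $\theta_t=1/2+t/T$, and eigenvalues are in increasing order.

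*Step 1: $\lambda_k(\Sigma_0)\ge(k-1)/T$.* This is a discrete form of the ladder argument for the harmonic oscillator. Let $\Sigma^{(n)}$ be the covariance matrix of the first $n$ errors, and let $W_n$ be the $n\times(n-1)$ matrix of their coefficients on $e_1,\dots,e_{n-1}$. Then $\Sigma^{(n)}\ge W_nW_n^\top$, and direct multiplication gives

$$W_n^\top W_n=\Sigma^{(n-1)}+\operatorname{diag}(\theta_{s+1}^2-\theta_s^2)\ge\Sigma^{(n-1)}+T^{-1}I.$$

Hence $\lambda_{k+1}(\Sigma^{(n)})\ge\lambda_k(\Sigma^{(n-1)})+1/T$, and the claim follows by induction.

*Step 2: $\lambda_1(\Gamma_0)\ge c/T$.* The inequality $2x_tx_{t+1}\le x_t^2+x_{t+1}^2$ gives

$$x^\top\Sigma_0x\ge\sum_t\{(1-\theta_t)^2-T^{-1}\}x_t^2. \tag{20}$$

Since $\sum_t\{(1-\theta_t)^2+T^{-1}\}^{-1}\le CT^{3/2}$, the Cauchy–Schwarz inequality yields

$$|\mathbf 1^\top x|\le CT^{3/4}\big(\|U_0^\top x\|+\eta\|x\|\big). \tag{21}$$

Let $x^\top\Gamma_0x=1$, and write $x=\gamma w^0+x_\perp$ with $x_\perp\perp w^0$. As $W_T^\top w^0=0$ and $W_T^\top W_T\ge T^{-1}I$, we have $\|x_\perp\|^2\le T$. Applying (21) to $x_\perp$ gives

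$$|\gamma|\le|\mathbf 1^\top x|+|\mathbf 1^\top x_\perp|\le CT^{3/4}(1+|\gamma|e^{-cT}).$$

So $\gamma^2\le CT^{3/2}$ and $\|x\|^2\le CT$, as required. Together, the two steps show that

$$\lambda_k(\Gamma_0)\ge ck/T,\qquad k=1,\dots,T. \tag{22}$$

*Step 3: the two laws are close.* The matrix $\Delta=U_\tau-U_0$ satisfies $\Delta\Delta^\top=\tau^2I$. By (22), in Frobenius norm,

$$\|\Gamma_0^{-1/2}\Delta\|_F^2=\tau^2\operatorname{tr}\Gamma_0^{-1}\le Cc_1^2.$$

Also $\Gamma_\tau-\Gamma_0=\Delta U_0^\top+U_0\Delta^\top+\Delta\Delta^\top$, and $\Gamma_0^{-1/2}U_0$ has operator norm at most one. Hence the eigenvalues $\zeta_i$ of $\Gamma_0^{-1/2}(\Gamma_\tau-\Gamma_0)\Gamma_0^{-1/2}$ satisfy $\sum\zeta_i^2\le Cc_1^2$.

The Kullback–Leibler divergence of $P_\tau$ from $P_0$ is $\frac12\sum\{\zeta_i-\log(1+\zeta_i)\}$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4$.

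*Step 4: the two laws require different estimates.* Let $Y_0=(w^0)^\top X$ and $Y_\tau=(w^\tau)^\top X$. In its own model, each equals $\mu$ up to an error of exponentially small variance. Under $P_0$, the difference $Y_\tau-Y_0$ is centred Gaussian with standard deviation

$$s_T=\|U_0^\top(w^\tau-w^0)\|=\tau\|w^\tau\|+O(e^{-cT})\asymp\rho_{-1}(T)^{1/2}.$$

In particular, $P_0(|Y_\tau-Y_0|\ge s_T/2)>0.6$. For any estimator $\hat\mu$, the triangle inequality and Step 3 give

$$P_0(|\hat\mu-Y_0|\ge s_T/4)+P_\tau(|\hat\mu-Y_\tau|\ge s_T/4)\ge0.35 .$$

So for large $T$, in one of the two models, the event $\{|\hat\mu-\mu|\ge s_T/8,\ |\mu|\le Q\}$ has probability at least $1/8$. The maximal risk is therefore at least $s_T^2/512$. ∎

### Proof of Proposition 4.2

Use the same prior on $\mu$. Let $\bar\Sigma$ and $\bar\Gamma$ be the analogues of $\Sigma_0$ and $\Gamma_0$ for the errors $\bar\varepsilon$. The difference $\bar\Gamma-\Gamma_0$ has operator norm at most $2/T$. For $\bar\Sigma$, the computation in (20) gives $+T^{-1}$ in place of $-T^{-1}$. So $\bar\Gamma\ge T^{-1}I$, and hence $\Gamma_0\le3\bar\Gamma$.

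The eigenvalues $\zeta_i$ of $\Gamma_0^{-1/2}(\bar\Gamma-\Gamma_0)\Gamma_0^{-1/2}$ thus satisfy $\zeta_i\ge-2/3$. By (22),

$$\sum\zeta_i^2\le4T^{-2}\operatorname{tr}\Gamma_0^{-2}\le C.$$

The Kullback–Leibler divergence between the two mixtures is therefore bounded, so their total variation distance stays away from one. The prior mass outside $[-Q,Q]$ tends to zero, and the claim follows. ∎

## References

Adenstedt, R. K. (1974). On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* **2**, 1095–1107.

Beran, J. and Feng, Y. (2002). Local polynomial fitting with long-memory, short-memory and antipersistent errors. *Ann. Inst. Statist. Math.* **54**, 291–311.

Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate white noise. arXiv:2410.05751.

Chichignoud, M. and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20**, 1560–1599.

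Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25**, 1–37.

Dahlhaus, R. and Polonik, W. (2009). Empirical spectral processes for locally stationary time series. *Bernoulli* **15**, 1–39.

Davies, E. B. (1999). Semi-classical states for non-self-adjoint Schrödinger operators. *Comm. Math. Phys.* **200**, 35–41.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36**, 339–351.

Hörmander, L. (1960). Differential equations without solutions. *Math. Ann.* **140**, 169–173.

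Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. R. Statist. Soc., Ser. B* **59**, 319–351.

Neumann, M. H. and Leucht, A. (2025). Trend estimation for time series with polynomial-tailed noise. arXiv:2502.08280.

von Sachs, R. and MacGibbon, B. (1997). Nonparametric curve estimation by wavelet thresholding with locally stationary errors. Preprint; published in *Scand. J. Statist.* **27** (2000), 475–499.

Trefethen, L. N. and Chapman, S. J. (2004). Wave packet pseudomodes of twisted Toeplitz matrices. *Comm. Pure Appl. Math.* **57**, 1233–1264.

Vitale, R. A. (1973). An asymptotically efficient estimate in time series analysis. *Quart. Appl. Math.* **30**, 421–440.
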